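# Optimal Proximal Complexity of Nonsmooth Riemannian DC Optimization without Convexity of the Proximal Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Xu, Cai, and Liu showed that an $\epsilon$-critical point of $f+h-g$ on a submanifold, with $f$ smooth and $h,g$ convex and Lipschitz, can be found with $\mathcal O(\epsilon^{-2})$ gradients and retractions and $\mathcal O(\epsilon^{-3})$ proximal mappings of $h$. We remove the convexity of $h$ altogether and determine the proximal complexity of the resulting class. Call a point $(\epsilon,q)$-critical if the criticality test may use a convex combination of $q$ nearby subgradients of $h$. The case $q=1$ is their notion, and every $q$ gives the same condition as $\epsilon\to0$. For any Lipschitz $h$, we find such a point with $\mathcal O(\epsilon^{-2})$ gradients and retractions and $\mathcal O(\epsilon^{-3}/q+\epsilon^{-5/2})$ proximal mappings in expectation. A deterministic version loses a factor $\log(2q)$ in the last count. We prove a matching lower bound for every $q$, already on a hyperplane. If $h$ is separable, however nonconvex, or if $h$ is convex, the $q$ subgradients can be replaced by one. The original criterion is then met with $\mathcal O(\epsilon^{-5/2})$ proximal mappings.

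**Key words.** difference-of-convex optimization, nonconvex regularization, nonsmooth Riemannian optimization, overall complexity, lower bounds

**MSC codes.** 90C26, 90C60, 49J52

## 1. Introduction

We consider the problem
$$\min_{x\in\mathcal M}\ \{F(x):=f(x)+h(x)-g(x)\},\tag{1.1}$$
where $\mathcal M$ is an embedded submanifold of a finite-dimensional Euclidean space $\mathcal E$, with the induced metric. For convex $h$ and $g$, this is the Riemannian difference-of-convex (DC) problem of Jiang, Xu, Cai, and Liu [1]. We work under weaker hypotheses.

**Assumption 1.1.**

(i) The function $f:\mathcal E\to\mathbb R$ is continuously differentiable and $L_f^0$-Lipschitz, and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_f}2\|y-x\|^2$ for all $x,y$.

(ii) The function $h:\mathcal E\to\mathbb R$ is $L_h^0$-Lipschitz with $L_h^0>0$. Its values and an element of its proximal mapping can be computed.

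(iii) The function $g:\mathcal E\to\mathbb R$ is convex and $L_g^0$-Lipschitz, and a subgradient can be computed.

(iv) $F^\star:=\inf_{\mathcal M}F>-\infty$.

The function $h$ need not be convex, weakly convex, or DC.

### 1.1. Motivating examples

Both sparse models of [1] split a nonconvex penalty into two convex parts. Assumption 1.1 also allows us to keep the penalty whole and take $g=0$.

**Example 1.2.** The capped-$\ell_1$ penalty $h(x)=\sigma\sum_i\min\{\upsilon|x_i|,1\}$ is not weakly convex. It is separable, so its proximal mapping is computed one coordinate at a time.

**Example 1.3.** Let $h(x)=\gamma(\|x\|_1-\|x\|_{[k]})$, where $\|x\|_{[k]}$ sums the $k$ largest absolute entries. A proximal point is obtained by keeping these entries and soft-thresholding the others.

Keeping this penalty whole removes spurious critical points. Take the unit sphere in $\mathbb R^3$, $k=2$, and $f(x)=\gamma(x_2+x_3)$. The point $e_1$ is critical for the split model, because $(1,-1,-1)$ and $e_1$ are subgradients of the two norms there. It is not critical for the unsplit model, because the Clarke subdifferential of $h$ at $e_1$ is $\gamma\operatorname{conv}\{\pm e_2,\pm e_3\}$.

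### 1.2. Related works

*Nonsmooth Riemannian optimization.* ManPG [2] needs $\mathcal O(\epsilon^{-2})$ exactly solved tangent subproblems when $h$ is convex and $g=0$. Smoothing and splitting methods need $\mathcal O(\epsilon^{-3})$ simple iterations [3, 4, 5]. The method iRPDC-AR [1] lowers the number of gradients and retractions to $\mathcal O(\epsilon^{-2})$. Si, Deng, and Huang [6] obtain $\mathcal O(\epsilon^{-2})$ iterations for convex $h$ and $g=0$ under an additional compatibility condition between $h$ and $\mathcal M$. All these results require $h$ to be convex or weakly convex.

*Nonconvex proximal terms in Euclidean settings.* The Moreau envelope of a nonconvex function has a quadratic upper bound, a fact exploited in [7]. Smoothing gives $\mathcal O(\epsilon^{-3})$ iterations for weakly convex and for Lipschitz composite terms [8, 9]. The exponent $5/2$ is familiar from nonconvex-concave minimax problems [10], where it comes from accelerating convex subproblems. No such convex subproblems are available under Assumption 1.1.

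*Averaged stationarity and momentum.* Convex combinations of nearby subgradients go back to Goldstein [11]. With radius and tolerance $\epsilon$, black-box methods find a stationary point in his sense with $\mathcal O(\epsilon^{-4})$ calls [12]; see [13] for lower bounds. Faster rates are known for functions with Lipschitz gradients [14].

We borrow several techniques. Our inner solver uses Nemirovski's idea of making each gradient nearly orthogonal to the sum of the earlier ones [15], a bisection search in the spirit of [16], and restarts as in [17]. The exponential random scaling is due to Zhang and Cutkosky [18] and is related to continuized acceleration [19]. Our lower bound uses the chain of Carmon, Duchi, Hinder, and Sidford [20] as a building block, together with the random rotation argument of [20, 21].

**Table 1.** Complexity of finding an $(\epsilon,q)$-critical point. Our upper bounds hold in expectation, and deterministically up to a logarithm in the last column.

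| Result | Class of $h$ | $q$ | # grad $f$, # Retr | # prox |
|---|---|---|---|---|
| RADA-DC [5] | convex | $1$ | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-3})$ |
| iRPDC-AR [1] | convex | $1$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3})$ |
| Theorem 5.3 | Lipschitz | any | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-3}/q+\epsilon^{-5/2})$ |
| Corollary 5.4 | separable or convex | $1$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-5/2})$ |
| Theorem 6.1 | Lipschitz | any | | $\Omega(\epsilon^{-3}/q+\epsilon^{-5/2})$ |

### 1.3. Our contributions

(i) *Acceleration without convexity.* We propose a Riemannian momentum proximal DC (RMPDC) framework. For $q=1$ it attains the three complexity bounds of [1] for every Lipschitz $h$. Allowing $q$ subgradients divides the proximal count by $q$, until it reaches $\mathcal O(\epsilon^{-5/2})$.

(ii) *Reduction to one subgradient.* For separable or convex $h$, the output satisfies the criterion of [1] whatever $q$ is used. This covers the unsplit penalty of Example 1.2 and every problem treated in [1].

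(iii) *A matching lower bound.* The proximal count in (i) is optimal for every $q$. In particular, the exponent $3$ cannot be lowered for $q=1$ and general $h$, so (ii) requires some structure on $h$.

Section 2 fixes notation, and Section 3 turns a computable certificate into criticality. Sections 4 and 5 present the framework and two inner solvers. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Notation and preliminaries

Let $P_x$ be the orthogonal projector onto the tangent space $\mathrm T_x\mathcal M$, so that $\operatorname{grad}f(x)=P_x\nabla f(x)$. The symbol $\partial$ denotes the Clarke subdifferential [22]. It is the convex hull of limits of gradients, it is upper semicontinuous with nonempty compact convex values, and it is the usual subdifferential for convex functions. As in [1], the retraction $\mathrm{Retr}_x:\mathrm T_x\mathcal M\to\mathcal M$ satisfies the following bounds.

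**Assumption 2.1.** There are $\iota_1,\iota_2>0$ such that $\|\mathrm{Retr}_x(\eta)-x\|\le\iota_1\|\eta\|$ and $\|\mathrm{Retr}_x(\eta)-x-\eta\|\le\iota_2\|\eta\|^2$ for all $x\in\mathcal M$ and $\eta\in\mathrm T_x\mathcal M$.

For $\mu>0$, let $h_\mu(z)=\min_y\{h(y)+\frac1{2\mu}\|y-z\|^2\}$, and let $\operatorname{prox}_{\mu h}(z)$ be the nonempty set of minimizers. The next facts are standard.

**Lemma 2.2.** *The envelope $h_\mu$ is $L_h^0$-Lipschitz, and $h-\mu(L_h^0)^2/2\le h_\mu\le h$. If $y\in\operatorname{prox}_{\mu h}(z)$ and $\zeta=(z-y)/\mu$, then $\zeta\in\partial h(y)$, $\|y-z\|\le\mu L_h^0$, and*
$$h_\mu(z')\le h_\mu(z)+\langle\zeta,z'-z\rangle+\tfrac1{2\mu}\|z'-z\|^2\qquad\forall z'.$$

*Proof.* The envelope is the infimum over $d$ of the $L_h^0$-Lipschitz functions $h(\cdot-d)+\|d\|^2/(2\mu)$. Each of them is at least $h-\mu(L_h^0)^2/2$, and $d=0$ gives $h$. Fermat's rule gives $\zeta\in\partial h(y)$, hence $\|\zeta\|\le L_h^0$. The last inequality is the expansion of $h_\mu(z')\le h(y)+\|z'-y\|^2/(2\mu)$. ∎

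**Definition 2.3.** Let $q\ge1$ be an integer. A point $x\in\mathcal M$ is *$(\epsilon,q)$-critical* for (1.1) if there are $\xi\in\partial g(x)$, points $y_1,\dots,y_q\in\mathcal E$ with $\|y_t-x\|\le\epsilon$, subgradients $\zeta_t\in\partial h(y_t)$, and $\bar\zeta\in\operatorname{conv}\{\zeta_1,\dots,\zeta_q\}$ such that
$$\|\operatorname{grad}f(x)+P_x(\bar\zeta-\xi)\|\le\epsilon.$$

For convex $h$ and $q=1$, this is the $\epsilon$-Riemannian critical point of [1, Definition 2.3]. The condition weakens as $q$ grows, but its limit does not depend on $q$. Indeed, suppose that $(\epsilon_i,q_i)$-critical points converge to $x\in\mathcal M$ with $\epsilon_i\to0$. Upper semicontinuity and the convexity of $\partial h(x)$ then give $0\in\operatorname{grad}f(x)+P_x(\partial h(x)-\partial g(x))$.

## 3. Certificates and criticality

Put $\tau=\epsilon/2$ and suppose that $\mu L_h^0\le\tau$. Fix $x\in\mathcal M$ and $\xi\in\partial g(x)$. On $\mathrm T_x\mathcal M$ define the model
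$$m(\eta)=\langle p,\eta\rangle+h_\mu(x+\eta)-h_\mu(x),\qquad p=P_x(\nabla f(x)-\xi).\tag{3.1}$$

An *evaluation* at $z\in\mathrm T_x\mathcal M$ computes $y\in\operatorname{prox}_{\mu h}(x+z)$, the vector $\zeta=(x+z-y)/\mu$, the value $m(z)$, and $r(z)=p+P_x\zeta$. It costs one proximal mapping, one value of $h$, and one tangent projection. Any measurable selection of $y$ is allowed. By Lemma 2.2,
$$m(z')\le m(z)+\langle r(z),z'-z\rangle+\tfrac1{2\mu}\|z'-z\|^2\qquad\forall z'\in\mathrm T_x\mathcal M.\tag{3.2}$$

**Definition 3.1.** A *certificate* at $x$ is a list of evaluated points $z_1,\dots,z_q\in\mathrm T_x\mathcal M$ such that, with $z_0=0$, $r_t=r(z_t)$, and $w_t=r_1+\dots+r_t$,
$$\sum_{t=1}^q\|z_t-z_{t-1}\|\le\frac{\tau}{32},\qquad \max_{t\le q}\|w_t\|\le q\tau.\tag{3.3}$$

The first condition bounds the length of the path, and not only its radius. This is what permits the reduction to one subgradient.

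**Theorem 3.2.** *Suppose that there is a certificate at $x$. Then:*

*(i) $x$ is $(\epsilon,q)$-critical;*

*(ii) if $\mathcal E=\mathbb R^n$ and $h(y)=\sum_ih_i(y_i)$, then $x$ is $(\epsilon,1)$-critical;*

*(iii) if $h$ is convex, then $x$ is $(\epsilon,1)$-critical.*

*Proof.* Let $y_t,\zeta_t$ come from the evaluation at $z_t$, and let $\bar\zeta=\frac1q\sum_t\zeta_t$. Then $\|p+P_x\bar\zeta\|=\|w_q\|/q\le\tau$ and $\|y_t-x\|\le\tau/32+\tau\le\epsilon$. This proves (i).

(ii) Let $L_i$ be the least Lipschitz constant of $h_i$. The description of $\partial$ by limits of gradients shows that $\partial h(y)=\prod_i\partial h_i(y_i)$ and $\sum_iL_i^2\le(L_h^0)^2$.

Let $I_i$ be the smallest interval containing $y_{1,i},\dots,y_{q,i}$. An upper semicontinuous map with nonempty connected values sends connected sets to connected sets. Hence $\partial h_i(I_i)$ is an interval. It contains every $\zeta_{t,i}$, so there is $\hat y_i\in I_i$ with $\bar\zeta_i\in\partial h_i(\hat y_i)$. Thus $\bar\zeta\in\partial h(\hat y)$. Moreover,
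$$|\hat y_i-x_i|\le\max_t|z_{t,i}-\mu\zeta_{t,i}|\le\sum_{t=1}^q|z_{t,i}-z_{t-1,i}|+\mu L_i.$$
The triangle inequality in $\mathbb R^n$ gives $\|\hat y-x\|\le\tau/32+\mu L_h^0\le\epsilon$.

(iii) Now $h_\mu$ is convex and differentiable, with $\nabla h_\mu(x+z_t)=\zeta_t$. Let $z_*$ minimize $m$ over $\{z_1,\dots,z_q\}$, and put $a=x+z_*$. For every $y$ and $t$, convexity and $m(z_t)\ge m(z_*)$ give
$$h_\mu(y)\ge h_\mu(x+z_t)+\langle\zeta_t,y-x-z_t\rangle\ge h_\mu(a)+\langle\zeta_t,y-a\rangle-\langle r_t,z_t-z_*\rangle.$$
Summation by parts and (3.3) yield
$$\frac1q\sum_{t=1}^q\langle r_t,z_t-z_*\rangle=\frac1q\Big(\langle w_q,z_q-z_*\rangle+\sum_{t=1}^{q-1}\langle w_t,z_t-z_{t+1}\rangle\Big)\le\frac{\tau^2}{16}.$$
So $\bar\zeta$ is a $(\tau^2/16)$-subgradient of $h_\mu$ at $a$.

By the Brøndsted–Rockafellar theorem [23], an $e$-subgradient of a closed convex function at $a$ lies within $\sqrt e$ of a subgradient at a point within $\sqrt e$ of $a$. Hence there is $a'$ with $\|a'-a\|\le\tau/4$ and $\|\nabla h_\mu(a')-\bar\zeta\|\le\tau/4$. For $\hat y=\operatorname{prox}_{\mu h}(a')$ we have $\nabla h_\mu(a')\in\partial h(\hat y)$, and
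$$\|\hat y-x\|\le\tau+\tfrac\tau4+\tfrac\tau{32}\le\epsilon,\qquad\|p+P_x\nabla h_\mu(a')\|\le\tau+\tfrac\tau4\le\epsilon.\qquad∎$$

## 4. An RMPDC algorithmic framework

### 4.1. A majorization of the smoothed objective

Let $F_\mu=f+h_\mu-g$ and $L=2\iota_2(L_f^0+L_g^0+L_h^0)+\iota_1^2L_f$. The next lemma adapts [1, Lemma 4.1]. Its constant does not depend on $\mu$.

**Lemma 4.1.** *Under Assumptions 1.1 and 2.1, for all $\eta\in\mathrm T_x\mathcal M$,*
$$F_\mu(\mathrm{Retr}_x(\eta))\le F_\mu(x)+m(\eta)+\tfrac L2\|\eta\|^2.$$

*Proof.* Write $x^+=\mathrm{Retr}_x(\eta)=x+\eta+e$, where $\|e\|\le\iota_2\|\eta\|^2$. It suffices to add the inequalities
$$f(x^+)-g(x^+)\le f(x)-g(x)+\langle p,\eta\rangle+(L_f^0+L_g^0)\|e\|+\tfrac{L_f\iota_1^2}2\|\eta\|^2$$
and $h_\mu(x^+)\le h_\mu(x+\eta)+L_h^0\|e\|$. ∎

### 4.2. The framework and its complexity

Given $\epsilon$ and $q$, set
$$\tau=\frac\epsilon2,\qquad\theta=\frac1{160\max\{L,1\}},\qquad B=\Big\lceil\frac{\theta L_h^0}{q^2\tau}\Big\rceil,\qquad\mu=\frac\theta{Bq^2}.\tag{4.1}$$
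Then $\mu L_h^0\le\tau$, $\mu Bq^2=\theta$, $L\theta\le1/160$, and $5\theta\tau\le\tau/32$.

An inner solver at $x$ returns a tangent vector $\eta$ and possibly a certificate. Its *gain* is
$$\Gamma=\max\{0,-m(\eta)-\tfrac L2\|\eta\|^2\}.$$
Let $\pi$ be the probability that it returns a certificate. We require that, conditionally on the past,
$$\mathbb E\,\Gamma\ge\frac{\theta\tau^2}{16}(1-4\pi).\tag{4.2}$$
A deterministic solver satisfies (4.2) if it always returns either a certificate or a gain of at least $\theta\tau^2/16$.

> **Algorithm 1** (RMPDC framework). Input: $x_0\in\mathcal M$ and the parameters (4.1). For $j=0,1,\dots$:
>
> 1. Compute $\nabla f(x_j)$ and $\xi_j\in\partial g(x_j)$, and form the model (3.1) at $x_j$.
> 2. Run an inner solver satisfying (4.2), obtaining $\eta_j$ with gain $\Gamma_j$.
> 3. Set $x_{j+1}=\mathrm{Retr}_{x_j}(\eta_j)$ if $\Gamma_j>0$, and $x_{j+1}=x_j$ otherwise.
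> 4. If the solver returned a certificate, return $x_j$.

**Theorem 4.2.** *Suppose that Assumptions 1.1 and 2.1 hold, and let $\Delta=F(x_0)-F^\star+\epsilon L_h^0/4$. The number $J$ of iterations of Algorithm 1 satisfies*
$$\mathbb EJ\le4+\frac{64\Delta}{\theta\epsilon^2}.$$
*The returned point has all the properties in Theorem 3.2.*

*Proof.* Let $I_j$ be the indicator that iteration $j$ is executed, and let $\pi_j$ be its conditional probability of producing a certificate. Lemma 4.1 gives $F_\mu(x_{j+1})\le F_\mu(x_j)-\Gamma_j$. Lemma 2.2 then gives $\sum_jI_j\Gamma_j\le\Delta$.

At most one iteration produces a certificate, so $\sum_j\mathbb E[I_j\pi_j]\le1$. Multiplying (4.2) by $I_j$, taking expectations, and summing yields
$$\frac{\theta\tau^2}{16}\Big(\sum_{j<J_1}\mathbb EI_j-4\Big)\le\Delta$$
for every $J_1$. Let $J_1\to\infty$. The last claim follows from step 4. ∎

## 5. RMPDC algorithms and complexity analysis

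### 5.1. Two implementations of condition (4.2)

Both solvers use the following restarted momentum loop.

> **Algorithm 2** (inner solver). Set $u=0$ and perform $B$ *passes*. Each pass sets $w=0$ and, for $t=1,\dots,q$, does the following:
>
> 1. Move $u$ in the direction $-w$ by rule BS or RS below, with no move if $w=0$. Call the resulting point $z_t$.
> 2. Evaluate $r_t=r(z_t)$. Set $u\leftarrow z_t-\mu r_t$ and $w\leftarrow w+r_t$.
> 3. If $\|w\|>q\tau$, abort this pass, keeping the current $u$.
>
> Record any pass that is not aborted and satisfies (3.3). At the end, return $\eta=u$ and a recorded certificate, if there is one.

By (3.2), the gradient step in line 2 satisfies
$$m(z_t-\mu r_t)\le m(z_t)-\tfrac\mu2\|r_t\|^2.\tag{5.1}$$
For any pass, the first sum in (3.3) is at most the total distance travelled by $u$.

**Rule BS (bisection search).** Let $d=-w/\|w\|$ and $\lambda=\mu q\tau$. Call $s\ge0$ *good* if $m(u+sd)\le m(u)-s\tau/4$.

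- While $\lambda$ is good, replace $u$ by $u+\lambda d$.
- Then bisect $[a,b]=[0,\lambda]$, keeping $a$ good and $b$ not good, until $b-a\le\mu\tau/2$. Move to $u+ad$.

With this rule, Algorithm 2 exits early and returns $\eta=u$ as soon as any move, in line 1 or line 2, gives $m(u)\le-\theta\tau^2/8$.

**Lemma 5.1.** *With rule BS, Algorithm 2 uses $\mathcal O(Bq\log(2q))$ evaluations. It returns a certificate or a gain of at least $\theta\tau^2/16$.*

*Proof.* No move increases $m$.

*Aborted passes.* At the end of a bisection, the choice of $a,b$ and (3.2) give
$$-(b-a)\frac\tau4<m(u+bd)-m(u+ad)\le(b-a)\langle r_t,d\rangle+\frac{(b-a)^2}{2\mu}.$$
Hence $\langle r_t,w_{t-1}\rangle\le\frac\tau2\|w_{t-1}\|$, which is also true when $w_{t-1}=0$. Therefore
$$\|w_t\|^2\le(\|w_{t-1}\|+\tau/2)^2+\|r_t\|^2,$$
and by induction
$$\|w_t\|\le\frac{t\tau}2+\Big(\sum_{i\le t}\|r_i\|^2\Big)^{1/2}.$$
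An aborted pass thus has $\sum_i\|r_i\|^2>q^2\tau^2/4$. By (5.1), it decreases $m$ by more than $\mu q^2\tau^2/8=\theta\tau^2/(8B)$.

*Distance travelled.* A move in line 1 that decreases $m$ by $\delta$ has length at most $4\delta/\tau$. A gradient step that decreases $m$ by $\delta$ has length
$$\mu\|r_t\|\le\frac{\mu\|r_t\|^2}{2\tau}+\frac{\mu\tau}2\le\frac\delta\tau+\frac{\mu\tau}2.$$
So, as long as $m(u)>-\theta\tau^2/8$, the total distance is at most $\theta\tau/2+Bq\mu\tau/2\le\theta\tau$.

*Outcome.* If there is no early exit, not all $B$ passes abort, and a pass that does not abort satisfies (3.3).

If there is an early exit, put $D=-m(\eta)\ge\theta\tau^2/8$. The last move has length at most $\max\{\lambda,\sqrt{2\mu D}\}$. Each of $\theta\tau$, $\lambda$, and $\sqrt{2\mu D}$ is at most $\sqrt{8\theta D}$. Hence $\|\eta\|^2\le32\theta D$, and
$$\Gamma\ge(1-16L\theta)D\ge\theta\tau^2/16.$$

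*Cost.* Each accepted step of length $\lambda$ decreases $m$ by at least $\theta\tau^2/(4Bq)$, so there are at most $\lceil Bq/2\rceil$ of them. Apart from these, each of the at most $Bq$ inner iterations uses $\lceil\log_2(2q)\rceil+\mathcal O(1)$ evaluations. ∎

Randomization removes the logarithm.

**Rule RS (random scaling).** Set $z_t=u-s\mu w$, where $s$ is a fresh exponential random variable with mean $1$. There is no early exit.

**Lemma 5.2.** *With rule RS, Algorithm 2 uses $\mathcal O(Bq)$ evaluations and satisfies (4.2).*

*Proof.* Consider one inner iteration, conditionally on the current $(u,w)$. The function $\psi(s)=m(u-s\mu w)$ is Lipschitz. Wherever it is differentiable, (3.2) forces
$$\psi'(s)=-\mu\langle r(u-s\mu w),w\rangle.$$
By (5.1), the iteration almost surely increases the energy $m(u)+\frac\mu2\|w\|^2$ by at most
$$m(z_t)-m(u)+\mu\langle r_t,w\rangle=\psi(s)-\psi(0)-\psi'(s).$$
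This has mean zero, because integration by parts gives
$$\int_0^\infty(\psi(s)-\psi(0))e^{-s}\,ds=\int_0^\infty\psi'(s)e^{-s}\,ds.$$

Let $\omega_b$ be the value of $\|w\|$ at the end of pass $b$, and let $Y=\mu\sum_{b=1}^B\omega_b^2$. Each pass starts with $w=0$ and ends at a bounded stopping time. Since $r$ is bounded, all the quantities involved are integrable. Optional stopping gives
$$\mathbb E\,m(\eta)\le-\tfrac12\mathbb EY.\tag{5.2}$$

Draw all $Bq$ exponential variables in advance, and let $\bar s$ be their average. Every iteration starts with $\|w\|\le q\tau$, and $\|r_t\|\le\|w_{t-1}\|+\|w_t\|$. The total distance travelled is therefore at most
$$\mu q\tau\cdot Bq\,\bar s+\mu\sum_{b=1}^B(2q^2\tau+\omega_b)\le\theta\tau(\bar s+2)+\sqrt{\theta Y},\tag{5.3}$$
where we used the Cauchy–Schwarz inequality and $\mu B\le\theta$.

Suppose that $\bar s\le2$ and $Y\le\theta\tau^2$. Then (5.3) is at most $5\theta\tau\le\tau/32$. Also, some pass has $\omega_b\le q\tau$, since $\theta\tau^2=\mu B(q\tau)^2$. That pass is a certificate.

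Markov's inequality gives $\mathbb P(\bar s\le2)\ge1/2$. Hence $\mathbb P(Y>\theta\tau^2)\ge\frac12-\pi$, and $\mathbb EY\ge\theta\tau^2(\frac12-\pi)$.

Finally, $\mathbb E(\bar s+2)^2\le10$. From (5.2), (5.3), and $L\theta\le1/160$ we obtain
$$\mathbb E\Gamma\ge\tfrac12\mathbb EY-L\big(10\theta^2\tau^2+\theta\,\mathbb EY\big)\ge\tfrac14\mathbb EY-\frac{\theta\tau^2}{16}\ge\frac{\theta\tau^2}{16}(1-4\pi).\qquad∎$$

### 5.2. Overall complexity

We write RMPDC-BS and RMPDC-RS for Algorithm 1 with these two solvers.

**Theorem 5.3.** *Suppose that Assumptions 1.1 and 2.1 hold. Let $\epsilon\in(0,1]$ and $q\ge1$, and use $\min\{q,\lceil\epsilon^{-1/2}\rceil\}$ in place of $q$ in the algorithms.*

*(i) RMPDC-RS terminates almost surely at an $(\epsilon,q)$-critical point. In expectation, it uses $\mathcal O(\epsilon^{-2})$ gradients of $f$, subgradients of $g$, and retractions, and*
$$\mathcal O\big(\epsilon^{-3}/q+\epsilon^{-5/2}\big)$$
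*proximal mappings of $h$.*

*(ii) RMPDC-BS gives the same guarantees deterministically, with the proximal count multiplied by $\log(2\min\{q,\lceil\epsilon^{-1/2}\rceil\})$.*

*The hidden constants depend only on $L$, $L_h^0$, and $F(x_0)-F^\star$.*

*Proof.* Let $q'=\min\{q,\lceil\epsilon^{-1/2}\rceil\}$. By Lemmas 5.1 and 5.2, Theorem 4.2 applies. The output is $(\epsilon,q')$-critical, hence $(\epsilon,q)$-critical. Each outer iteration uses one gradient, one subgradient, and at most one retraction. By (4.1),
$$Bq'\le q'+\frac{2\theta L_h^0}{q'\epsilon}=\mathcal O\big(\epsilon^{-1}/q+\epsilon^{-1/2}\big).$$
Multiplying the costs in Lemmas 5.1 and 5.2 by the bound on $\mathbb EJ$ completes the proof. ∎

For $q=1$, part (ii) is the complexity theorem for iRPDC-AR in [1] with the convexity of $h$ removed. Taking $q=\lceil\epsilon^{-1/2}\rceil$ and applying Theorem 3.2(ii) and (iii) gives the following.

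**Corollary 5.4.** *If, in addition, $h$ is separable or convex, an $(\epsilon,1)$-critical point is found with $\mathcal O(\epsilon^{-2})$ gradients, subgradients, and retractions and $\mathcal O(\epsilon^{-5/2})$ proximal mappings in expectation. The same holds deterministically with $\mathcal O(\epsilon^{-5/2}\log(2/\epsilon))$ proximal mappings.*

## 6. A matching lower bound

Notation in this section is local. We take $\mathcal M=\mathbb R^n\times\{0\}\subset\mathbb R^n\times\mathbb R$, with $\mathrm{Retr}_x(\eta)=x+\eta$, and set $g=0$ and $x_0=0$.

An *$f$-call* at $z$ returns $f(z)$ and $\nabla f(z)$. An *$h$-call* at $(z,\sigma)$, with any $\sigma>0$, returns $h(z)$, $\partial h(z)$, $h_\sigma(z)$, and the entire set $\operatorname{prox}_{\sigma h}(z)$.

Given $\epsilon\in(0,1]$ and $q\ge1$, set
$$\kappa=\lfloor1/\epsilon\rfloor,\qquad\bar q=\min\{q,\lceil\sqrt\kappa\,\rceil\},\qquad\ell=\lceil\kappa/\bar q\rceil,\qquad N=\kappa^2,\qquad T=N\ell.$$
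Then $T=\Omega(\epsilon^{-3}/q+\epsilon^{-5/2})$.

**Theorem 6.1.** *There is an absolute constant $C_0$ with the following property. Fix $\epsilon$, $q$, and any finite $Q$ and $R$, and let $n$ be sufficiently large. Consider a randomized algorithm that makes at most $Q$ calls, fewer than $T$ of them $h$-calls, and whose query points and output have norm at most $R$. Then there is an instance satisfying Assumption 1.1, with compact level sets and*
$$L_f,\ L_f^0,\ L_h^0,\ F(0)-F^\star\le C_0,$$
*on which the output is $(\epsilon,q)$-critical with probability at most $1/10$. For deterministic algorithms, the bound $R$ is not needed.*

The change of scale $F\mapsto\epsilon^2F(\cdot/\epsilon)$ turns $(1,q)$-critical points into $(\epsilon,q)$-critical points. It therefore suffices to construct an instance that is hard for $(1,q)$-criticality and satisfies
$$L_f=\mathcal O(1),\qquad L_f^0,\ L_h^0=\mathcal O(\kappa),\qquad F(0)-F^\star=\mathcal O(\kappa^2).\tag{6.1}$$

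### 6.1. The hard instance

The instance consists of $N$ short chains, which must be traversed in order. Gates keep its Lipschitz constant small. A concave kink in the normal direction makes large proximal steps uninformative.

Put $c=\sqrt{\bar q}$ and $\nu=c/\kappa\le1$. Then
$$\ell c^2\le2\kappa,\qquad\min\{q,\ell\}\le c^2.$$
Fix a smooth nondecreasing function $\Psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $0<s\le1$, define
$$\Phi(b)=\int_{-\infty}^b\Psi(2-|t|)\,dt,\qquad\Lambda_s(a)=\int_0^a\Psi(|t|/s)\,\Psi(10-|t|)\,dt.$$
Following [20], let $\chi(a,b)=\Psi(a)\Phi(b)-\Psi(-a)\Phi(-b)$. These functions have the following properties.

- The function $\chi$ is nondecreasing in both arguments, $|\chi|\le3$, and $\chi=0$ for $|a|\le\frac12$. Also, $\partial_b\chi=1$ when $|a|\ge1$ and $|b|\le1$.
- The function $\Lambda_s$ is nondecreasing, $|\Lambda_s|\le10$, and $\Lambda_s=0$ on $[-\frac s2,\frac s2]$. Also, $\Lambda_s'(a)=1$ for $s\le|a|\le9$.

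For $w\in\mathbb R^\ell$, let
$$\varphi(w)=c\nu\Big(\Phi(w_1/\nu)+\sum_{i=2}^\ell\chi(w_{i-1}/\nu,w_i/\nu)\Big)+\Lambda_\nu(w_\ell).$$
Since $\ell c\nu\le2$, we have $|\varphi|\le16$. Every partial derivative of $\varphi$ is nonnegative and $\mathcal O(c)$.

**Lemma 6.2.** *Every convex combination of $q$ gradients of $\varphi$, taken at points with $|w_\ell|\le9$, has norm at least $1/2$.*

*Proof.* If a point has a coordinate with $|w_i|<\nu$, the first such index satisfies $\partial_i\varphi(w)\ge c$. Otherwise $\partial_\ell\varphi(w)\ge1$.

Let $\alpha$ be the total weight of the points of the first kind. They select at most $\min\{q,\ell\}\le c^2$ indices, on which the entries of the combination sum to at least $\alpha c$. The norm of the combination is thus at least $\alpha$. Its last entry is at least $1-\alpha$. ∎

Split $w\in\mathbb R^T$ into consecutive blocks $w^1,\dots,w^N\in\mathbb R^\ell$, and let $a_j$ be the last coordinate of $w^j$. Put $\vartheta_0=1$ and $\vartheta_j=\Psi(|a_j|-3)$. Define
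$$\beta_j=\vartheta_{j-1}(1-\vartheta_j),\qquad S=\Big(1+\sum_{j=1}^N\beta_j\Big)^{1/2},\qquad H(w)=\frac1S\sum_{j=1}^N\beta_j\,\varphi(w^j).$$
The gradient is
$$\nabla H(w)=\big(S^{-1}\beta_j\nabla\varphi(w^j)\big)_{j=1}^N+e(w),\tag{6.2}$$
where $e(w)$ comes from differentiating the gates $\beta_j$. It is supported on those coordinates $a_j$ with $3\le|a_j|\le4$.

We have $|\partial H/\partial\beta_j|\le24$, each $a_j$ enters at most two gates, and $\sum_j\beta_j^2\le S^2$. Hence, for an absolute constant $C$,
$$\|e\|_\infty\le C,\qquad\|\nabla H\|_\infty\le Cc,\qquad\|\nabla H\|\le C\kappa,\qquad|H|\le C\kappa.\tag{6.3}$$
The last two bounds use $c\sqrt\ell\le\sqrt{2\kappa}$ and $\sqrt N=\kappa$.

Let $U\in\mathbb R^{n\times T}$ have orthonormal columns $U_1,\dots,U_T$. Put $D=6C+3$ and $K=216C$. For $(u,v)\in\mathbb R^n\times\mathbb R$ and $w=U^\top u$, define
$$f(u,v)=\sqrt{1+\|u\|^2}-D\sum_{j=1}^N\Lambda_1(a_j),\qquad h(u,v)=-6\Psi(3-|v|)H(w)-K\kappa|v|.$$
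By (6.3), this instance satisfies (6.1). Its level sets on $\mathcal M$ are compact.

**Lemma 6.3.** *If $|\langle U_T,u\rangle|<1$, then $(u,0)$ is not $(1,q)$-critical.*

*Proof.* Suppose that it is. For $|v|\le1$, the tangent part of $\partial h$ is $\{-6U\nabla H\}$. The first term of $f$ has gradient of norm at most $1$. So there is a convex combination $\bar G$ of $q$ gradients of $H$, at points within distance $1$ of $w$, such that
$$V:=D\,\nabla_w\sum_j\Lambda_1(a_j)+6\bar G\qquad\text{satisfies}\qquad\|V\|\le2.$$

By (6.2) and (6.3), the $a_j$-entry of $V$ is at least $D\Lambda_1'(a_j)-6C$. Hence $\Lambda_1'(a_j)<1$, so every $j$ has $|a_j|<1$ or $|a_j|>9$. On the unit ball around $w$, each $\vartheta_j$ is therefore constantly $0$ or $1$, and $e=0$.

Since $\vartheta_0=1$ and $\vartheta_N=0$, the number $k$ of indices with $\beta_j=1$ is positive. For these indices, $|a_j|\le2$ throughout the ball. Both terms of $V$ are entrywise nonnegative, so Lemma 6.2 applied to these $k$ blocks gives
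$$\|V\|\ge6\cdot\frac12\sqrt{\frac k{1+k}}\ge\frac3{\sqrt2}>2,$$
a contradiction. ∎

### 6.2. Information revealed by a call

Let $U^{[t]}$ be $U$ with the columns after the $t$-th replaced by zero. Let $f^{[t]},h^{[t]}$ be the functions built from $U^{[t]}$.

**Lemma 6.4.** *Suppose that $|\langle U_i,\bar u\rangle|<\nu/4$ for all $i\ge t$. Then an $f$-call at $(\bar u,\bar v)$ has the same answer for $f$ and $f^{[t-1]}$. For every $\sigma>0$, an $h$-call there has the same answer for $h$ and $h^{[t]}$.*

*Proof.* Consider the open set
$$\Omega=\{(u,v):|\langle U_i,u\rangle|<\nu/2\text{ for all }i\ge t\}.$$
On $\Omega$, every $\chi$-term whose first argument has index at least $t$ vanishes. If $a_j$ has index at least $t$, then $\Lambda_\nu(a_j)$, $\Lambda_1(a_j)$, and $\vartheta_j$ vanish, and so does the gate of the next block. Therefore $f=f^{[t-1]}$ and $h=h^{[t]}$ on $\Omega$.

It remains to show that all proximal points of both $h$ and $h^{[t]}$ lie in $\Omega$. The two proximal problems then have the same value and the same minimizers.

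Let $(u,v)$ be a proximal point of either function, and let $W\in\{U,U^{[t]}\}$ be the corresponding matrix. Optimality in $u$ gives
$$u-\bar u=6\sigma\,\Psi(3-|v|)\,W\nabla H(W^\top u).\tag{6.4}$$
If $|v|\ge3$, then $u=\bar u$.

If $|v|<3$, the function value at $(u,v)$ is at least $-6C\kappa-3K\kappa\ge-4K\kappa$. The values at $(u,v+6)$ and $(u,v-6)$ average to $-6K\kappa$. Comparing the proximal objective at $(u,v)$ with its average at these two points gives
$$-4K\kappa\le-6K\kappa+\frac{18}\sigma,$$
so $\sigma\le9/(K\kappa)$. Then (6.3) and (6.4) yield
$$\|U^\top(u-\bar u)\|_\infty\le\frac{54Cc}{K\kappa}=\frac\nu4.$$
In both cases $(u,v)\in\Omega$. ∎

*Proof of Theorem 6.1.* After rescaling, the norm bound is $R'=R/\epsilon$. Draw $U$ uniformly among matrices with orthonormal columns. Run the algorithm against a simulated oracle: answer the $t$-th $h$-call with $h^{[t]}$, and answer the $f$-calls made after exactly $t-1$ $h$-calls with $f^{[t-1]}$.

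A query or output $(\bar u,\bar v)$ produced after exactly $t-1$ $h$-calls depends only on the algorithm's random seed and on $U_1,\dots,U_{t-1}$. Given these, each $U_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Thus $\mathbb E\langle U_i,\bar u\rangle^2\le R'^2/(n-T)$. By Markov's inequality and a union bound, all these inner products are smaller than $\nu/4$ in absolute value, except with probability at most
$$\frac{16(Q+1)TR'^2}{\nu^2(n-T)}.$$
This is at most $1/10$ for large $n$.

Outside this exceptional event, Lemma 6.4 and induction show that the simulated run equals the true run. The output follows at most $T-1$ $h$-calls, so it satisfies $|\langle U_T,\bar u\rangle|<\nu/4<1$. By Lemma 6.3 it is not $(1,q)$-critical. Averaging over $U$ gives a fixed instance with the claimed property.

For a deterministic algorithm, take $n\ge T+Q+1$ and choose the columns during the simulated run. Choose $U_t$, when it is first needed, orthogonal to the earlier columns and to all points produced so far. Choose the unused columns in the same way after the output. All the inner products above then vanish, whatever the norms of the queries. ∎

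## 7. Conclusions

The complexity bounds of [1] do not need convexity of the proximal term. For Lipschitz $h$, the dimension-free proximal complexity of $(\epsilon,q)$-criticality is $\Theta(\epsilon^{-3}/q+\epsilon^{-5/2})$ in the model of Section 6, and it is attained with $\mathcal O(\epsilon^{-2})$ gradients and retractions. For separable or convex $h$, the exponent $5/2$ is attained with a single subgradient.

Unlike the linesearch method of [1], our algorithms use an upper bound on $L$. We do not know whether deterministic methods need the factor $\log(2q)$. We also do not know whether the reduction to one subgradient extends to the unsplit penalty of Example 1.3.
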